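# Quantizing Public Data for Privacy: How Many Clusters Does the Privacy-Distortion Tradeoff Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salamatian et al. make the design of privacy-preserving mappings tractable by quantizing the public data first. Their guarantee is relative to the quantized problem, and leaves open how much is lost against the original optimum. We study the worst-case number $K$ of cells that a single quantizer needs in order to stay within distortion $\delta$ of that optimum at every level of mutual information leakage. The prior is known, the private data takes at most $m$ values, and the public data lies in a unit cube of fixed dimension $D$, with sup-norm distortion. We obtain three results. First, nearest-center clustering can lose almost half the diameter of the data, whatever the number of centers. Second, for fixed $m$, $K$ is of order $\delta^{-D-(m-1)/2}$. Third, for small $\delta$ and uniformly in $m$, $\log K$ is of order $\min\{m,1/\delta\}\log(1/\delta)+\log m$.

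## I. Introduction

A user who releases data $B$ also reveals something about any private data $A$ correlated with it. In the framework of Calmon and Fawaz [2], the user releases a randomized version of $B$, chosen by a convex program that trades leakage against distortion. The size of this program is quadratic in the size of the alphabet of $B$.

Salamatian et al. [1] therefore cluster the alphabet once, and then trace the privacy-distortion curve by solving the program on the clusters. Their Theorem 2 shows that a mapping designed on clusters of radius $r$ has the same leakage on the original data, and at most $r$ more distortion. In dimension $D$, this suggests that about $\delta^{-D}$ clusters give accuracy $\delta$. However, the theorem does not compare the result with the best mapping for the unquantized data. We make that comparison, and determine how far any quantizer can improve on the method.

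Throughout, the prior is known, $A$ takes at most $m$ values, and $B$ takes finitely many values in $[0,1]^D$, with sup-norm distortion. Our first result is an example with binary $A$ and $D=1$. It shows that every nearest-center quantizer with a given number of centers can raise the distortion needed for perfect privacy by almost $1/2$, even when two centers cover the data with an arbitrarily small radius.

Our second result concerns quantizers with cells of any shape. Let $K(m,\delta)$ be the number of cells needed, for the worst prior, to keep the whole curve within distortion $\delta$ with no added leakage. For fixed $D$ and $m$,

$$K(m,\delta)=\Theta\big(\delta^{-D-(m-1)/2}\big).$$

Each private value beyond the first thus costs half a dimension. The lower bound holds even if the quantizer is randomized and $\delta$ extra leakage is tolerated. The upper bound preserves perfect privacy exactly, with constants that do not depend on the prior.

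Our third result covers large private alphabets, which arise when $A$ is a vector of attributes. For fixed $D$, small $\delta$ and all $m\ge2$,

$$\log K(m,\delta)=\Theta\big(\min\{m,1/\delta\}\log(1/\delta)+\log m\big).$$

The number of cells is exponential in $m$ until $m$ reaches about $1/\delta$, and the exponential growth then stops. This lower bound relies on the leakage constraints being met exactly.

Section II gives the definitions, and Sections III to V prove the three results. Section VI relates them to earlier work, and Section VII concludes.

## II. Problem Statement

### A. Notations

Logarithms are natural, and $|\cdot|$ is the Euclidean norm. A mapping is a stochastic matrix $W(y|b)$. For a signed measure $\nu$ on its input alphabet, we write $(\nu W)(y)=\sum_b\nu(b)W(y|b)$. The measure with density $f$ with respect to $\mu$ is written $f\mu$.

### B. Threat Model

The pair $(A,B)$ has a known prior $p_{A,B}$ on $\mathcal A\times\mathcal B$, where $|\mathcal A|\le m$ and $\mathcal B\subset[0,1]^D$ is finite. Every letter of $\mathcal B$ has positive probability. A mapping produces a release $Y\in\mathcal B$ from $B$. Its leakage is $I(A;Y)$ and its distortion is $E\,d(B,Y)$, where $d(b,y)=\|b-y\|_\infty$. The optimal tradeoff is

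$$\Delta(L)=\min\{E\,d(B,Y):\ I(A;Y)\le L\},\qquad L\ge0 .$$

### C. Privacy-Accuracy Tradeoff under Quantization

A quantizer is a function $\psi$ on $\mathcal B$. Its level sets are its *cells*, and we write $C=\psi(B)$. Let $\Delta_\psi(L)$ be the minimum above, restricted to releases generated from $C$. The *gap* of $\psi$ is

$$\sup_{L\ge0}\ \big[\Delta_\psi(L)-\Delta(L)\big].$$

We define $K(m,\delta)$ as the least $K$ such that every such prior admits a quantizer with at most $K$ cells and gap at most $\delta$.

Our lower bounds allow the quantized mapping to release any point of the cube. They therefore apply to Algorithm 2 of [1] with any choice of centers. An example on $[0,1]$ is valid in every dimension, because projecting the release on the first axis increases neither leakage nor distortion.

## III. Privacy under Nearest-Center Clustering

The clustering methods considered in [1] send each letter to its closest center. On the line, their cells are intervals. The following example shows that the radius of such cells does not control the gap.

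**Proposition 1.** *Let $D=1$ and $m=2$. For every $K$ and $0<\eta<1/8$, there is a prior with $\mathcal B\subset[0,\eta]\cup[1-\eta,1]$ for which every quantizer into at most $K$ intervals satisfies*

$$\Delta_\psi(0)-\Delta(0)\ge \tfrac12-4\eta .$$

**Proof.** Place $M\ge K/\eta^2$ pairs of adjacent letters in each of the two intervals. In each pair, one letter implies $A=1$ and the other implies $A=-1$. Their probabilities are $(1\pm\eta)/(4M)$. The heavier letter has $A=1$ on the left and $A=-1$ on the right.

Map each side to one of its own letters, except for probability $\eta/2$ of the left letters with $A=1$, which is sent to the right output. This is perfectly private, so $\Delta(0)\le 2\eta$.

Now let $Y\in[0,1]$ be generated from $C$ and independent of $A$, so that $E[AY]=0$. On a pair that $\psi$ does not split, $E[AY;\text{pair}]=\pm\eta E[Y;\text{pair}]$, with the plus sign on the left. Fewer than $K$ pairs are split, and on each of them this identity fails by at most $1/M$. Hence

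$$\big|E[Y;\text{left}]-E[Y;\text{right}]\big|\le \frac{K}{\eta M}\le\eta .$$

The distortion is therefore at least $E[Y-B;\text{left}]+E[B-Y;\text{right}]\ge\frac12-2\eta$. ∎

The constant $1/2$ is the largest possible, since always releasing a median of $B$ costs at most $1/2$.

## IV. Privacy for a Fixed Private Alphabet

A good quantizer must separate nearby letters that have different posteriors. The next theorem gives the number of cells that this requires.

**Theorem 1.** *For $D\ge1$ and $m\ge2$ there are $c_1,c_2>0$, depending only on $D$ and $m$, such that for all $0<\delta\le1$,*

$$c_1\,\delta^{-D-(m-1)/2}\le K(m,\delta)\le c_2\,\delta^{-D-(m-1)/2}.$$

*The lower bound still holds if the quantizer is randomized, has to serve only $m$ specified leakage levels, and may exceed each of them by $\delta$.*

### A. Lower Bound

Our prior has two populations. *Residents* are nearly uninformative and are released unchanged. *Movers* are informative, and the optimal mapping hides each of them among the residents. The best hiding place depends on the leakage level, and $m-1$ such places determine the mover's posterior.

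**Proof of the lower bound in Theorem 1.** Let $n=m-1$ and $\mathcal A=\{0,\dots,n\}$. We build a continuous model that does not depend on $\delta$, and discretize it in the last step.

*Step 1: a curve of posteriors.* For $t\in[0,1]$ and a small $\gamma>0$, let $q(t)$ be the probability vector with

$$q_a(t)/q_0(t)=\exp\big(\gamma t^{a+1}/(a+1)\big),\qquad 1\le a\le n.$$

For a probability vector $\pi$, set $U(t,\pi)=\gamma^{-1}\sum_a\pi_a\log q_a(t)$. Then

$$\partial_tU(t,\pi)=\sum_{a=1}^n\big(\pi_a-q_a(t)\big)t^a. \tag{1}$$

Let $\pi^\circ=(\frac1{2m},\frac3{2m},\frac1m,\dots,\frac1m)$. As $\gamma\to0$, we have $\partial_tU(t,\pi^\circ)\to t/(2m)$, $\partial^2_tU(t,\pi^\circ)\to1/(2m)$ and $\partial_tU(t,q(s))\to0$, uniformly in $s,t\in[0,1]$.

For $1\le j\le n$, put $t_j=j/(2m)$ and $\theta_j=1/\partial_tU(t_j,\pi^\circ)$. Fix $\gamma$ so small that every $\theta_j$ is positive and, for all $s,t,j$,

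$$\partial_t^2U(t,\pi^\circ)>\frac1{4m},\qquad \theta_j\,|\partial_tU(t,q(s))|<1. \tag{2}$$

For $\tau\in\mathbb R^n$ near $(t_1,\dots,t_n)$, consider the equations

$$\theta_j\,\partial_tU(\tau_j,\pi)=1,\qquad 1\le j\le n. \tag{3}$$

By (1), they are linear in $(\pi_1,\dots,\pi_n)$, with the invertible Vandermonde-type matrix $(\tau_j^a)$. Their solution $\pi(\tau)$ is smooth and equals $\pi^\circ$ at $(t_1,\dots,t_n)$. Choose disjoint closed intervals $I_j\subset(0,\frac12)$ around the $t_j$. Make them so short that, on $\prod_jI_j$, the vector $\pi(\tau)$ is positive and satisfies the first inequality of (2).

*Step 2: the model.* Let $\tau$ have independent coordinates with smooth densities $\rho_j$ supported in $I_j$, and put

$$M_j(t)=\rho_j(t)\,E[\pi(\tau)\mid\tau_j=t]\in\mathbb R^m .$$

Each record has a location $X$ in the cube and is of one of two kinds.

- Movers have total weight $\omega$. A mover consists of $\tau$ and an independent $X$ that is uniform on $[\frac12,1]\times[0,1]^{D-1}$. Its posterior is $\pi(\tau)$.
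- A resident consists of $X$ alone. For residents, $(A,X)$ has the vector density $q(x_1)-\omega\sum_jM_j(x_1)$ on the cube.

For small $\omega>0$ this density is positive. We normalize the total weight to one, and write $\Pi$ for the posterior of $A$ given the record.

We define $m$ reference releases. Let $Y^*_0=X$. For $j\ge1$, let $Y_j^*=X$ for a resident and $Y_j^*=(\tau_j,X_2,\dots,X_D)$ for a mover. The density of $(A,Y_j^*)$ is then proportional to $q(y_1)-\omega\sum_{i\ne j}M_i(y_1)$. Hence the posterior $Q_j(y_1)$ of $A$ given $Y_j^*=y$ equals $q(y_1)$ near $I_j$, and $Q_j\to q$ in $C^2[0,1]$ as $\omega\to0$. The posterior of a resident also tends uniformly to $q(X_1)$.

Define $U_j$ like $U$, with $Q_j$ in place of $q$. By (2) and (3), we can fix $\omega$ so that for all $t$ and all $j\ge 1$,

$$\begin{aligned}&\text{for movers:}&&\theta_j\partial_tU_j(\tau_j,\Pi)=1,\quad \partial_t^2U_j(t,\Pi)\ge\tfrac1{4m};\\ &\text{for residents:}&&\theta_j|\partial_tU_j(t,\Pi)|\le1.\end{aligned}\tag{4}$$

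*Step 3: near-optimal releases reveal $\tau_j$.* Let $Y$ be any release generated from the record, and put

$$\mathcal L_j(Y)=E\,d(X,Y)+\frac{\theta_j}{\gamma}I(A;Y),\qquad G_j(y)=d(X,y)+\theta_jU_j(y_1,\Pi).$$

Gibbs' inequality gives $H(A|Y)\le-\gamma\,E\,U_j((Y)_1,\Pi)$, where $(Y)_1$ is the first coordinate of $Y$. Equality holds for $Y_j^*$. Therefore

$$\mathcal L_j(Y)-\mathcal L_j(Y_j^*)\ge E\big[G_j(Y)-G_j(Y_j^*)\big].$$

For a resident, (4) gives $G_j(y)\ge G_j(X)$. For a mover, $d(X,y)\ge X_1-y_1$, with equality at $Y_j^*$. By (4), the function $t\mapsto\theta_jU_j(t,\Pi)-t$ is strongly convex with its minimum at $\tau_j$. It follows that

$$\mathcal L_j(Y)-\mathcal L_j(Y_j^*)\ge\frac{\theta_j}{8m}\,E\big[((Y)_1-\tau_j)^2;\ \text{mover}\big]. \tag{5}$$

*Step 4: discretization and counting.* Divide the cube into boxes of side at most $\delta$. Let $B$ record which boxes contain $Y_0^*,\dots,Y_n^*$. Identify the values of $B$ with distinct points, each inside the box of $X$. Every box contains a letter, because residents have positive density.

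Put $L_j=I(A;Y_j^*)$. Releasing a fixed letter of the box of $Y_j^*$ shows that $\Delta(L_j)\le E\,d(X,Y_j^*)+2\delta$.

Suppose that $C$ is a possibly random function of $B$ with $K$ values. Suppose also that, for each $0\le j\le n$, it generates a release $Y_j$ with leakage at most $L_j+\delta$ and distortion at most $\Delta(L_j)+\delta$. Then $E\,d(X,Y_j)\le E\,d(X,Y_j^*)+4\delta$. Using this directly for $j=0$, and together with (5) for $j\ge1$, we get

$$E[d(X,Y_0)\mid\text{mover}]=O(\delta),\qquad E[((Y_j)_1-\tau_j)^2\mid\text{mover}]=O(\delta).$$

By Markov's inequality, with probability at least $1/2$, a mover's $(X,\tau)$ lies in a box of volume $O(\delta^{D+n/2})$ determined by $Y_0,\dots,Y_n$. Write these releases as functions of $C$ and an independent seed. For each seed there are at most $K$ such boxes. Since $(X,\tau)$ has a bounded density, $K\cdot O(\delta^{D+n/2})\ge1/2$. ∎

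### B. Upper Bound

The matching construction refines any given clustering, in any metric. It reproduces the original release exactly, except that with small probability it outputs independent noise.

**Theorem 2.** *Let $d$ be any metric of diameter at most $1$ on a finite set $\mathcal B$, and let $|\mathcal A|\le m$ with $m\geq 2$. Suppose that $\mathcal B$ is divided into $N$ clusters, each within distance $r$ of a center in $\mathcal B$. For every prior and $0<\varepsilon\le1$, the clusters can be refined into at most*

$$m^{O(m)}\,N\,\varepsilon^{-(m-1)/2}$$

*cells with the following property. For every release $Y$ generated from $B$, there is a release $Y'$ generated from $C$, with values among the centers, such that*

$$I(A;Y')\le I(A;Y),\qquad E\,d(B,Y')\le E\,d(B,Y)+3r+2\varepsilon .$$

Taking $r=\varepsilon=\delta/5$ and $N\le\lceil1/r\rceil^D$ gives the upper bound in Theorem 1. The proof uses an auxiliary fact about convex functions, which we prove in the Appendix.

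**Lemma 1.** *Consider finitely many points $x_i$ in the unit ball of $\mathbb R^n$, with positive weights $\mu_i$, and let $0<\varepsilon\le1$. The indices can be divided into at most $(2n)^{O(n)}\varepsilon^{-n/2}$ cells so that every convex $1$-Lipschitz $f:\mathbb R^n\to\mathbb R$ satisfies*

$$\sum_i\mu_i\,[f(x_i)-f(\bar x_i)]\le\varepsilon\sum_i\mu_i ,$$

*where $\bar x_i$ is the weighted mean of the cell of $i$.*

**Proof of Theorem 2.**

*Step 1: coordinates adapted to the prior.* Let $p_b=p_{A,B}(\cdot,b)$, and let $k\le m$ be the dimension of the span of these vectors. Choose sign functions $s_1,\dots,s_k:\mathcal B\to\{\pm1\}$ so that the vectors $z_i=\sum_bs_i(b)p_b$ have the largest possible $|\det|$ in that span. This is the usual construction of an Auerbach basis.

Let $u_b\in\mathbb R^k$ be the coordinates of $p_b$ in the basis $(z_i)$. Then $\sum_bs_i(b)u_b$ is the $i$-th unit vector. By Cramer's rule and maximality, every signed sum of the $u_b$ lies in $[-1,1]^k$. Hence $\sum_b|u_{b,i}|\le1$ for each $i$, and $\sum_b\|u_b\|_\infty\le k$.

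*Step 2: the cells.* Split each cluster according to the signs $s_1(b),\dots,s_k(b)$ and to a facet of $[-1,1]^k$ containing $u_b/\|u_b\|_\infty$. This gives at most $2k2^kN$ groups.

If $k\ge2$, apply Lemma 1 in each group with $n=k-1$, weights $\|u_b\|_\infty$ and accuracy $\varepsilon/k^2$. The points are the free coordinates of $u_b/\|u_b\|_\infty$, divided by $\sqrt k$. If $k=1$, no further splitting is needed. The number of cells is as claimed.

For a cell $c$, put $u_c=\sum_{b\in c}u_b$. Let $f$ be convex, positively homogeneous and $\sqrt k$-Lipschitz. After rescaling, Lemma 1 gives, within each cluster,

$$\sum_bf(u_b)-\sum_cf(u_c)\le\frac\varepsilon k\sum_b\|u_b\|_\infty . \tag{6}$$

*Step 3: approximate reconstruction.* Within one cluster, let $R(b|c)$ range over the mappings from its cells to its letters, and put $e_b=u_b-\sum_cR(b|c)u_c$. As in Le Cam's randomization criterion [9], the minimax theorem gives

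$$\min_R\sum_b\|e_b\|_1=\max_{\lambda_b\in[-1,1]^k}\Big[\sum_b\langle\lambda_b,u_b\rangle-\sum_c\max_b\langle\lambda_b,u_c\rangle\Big].$$

The bracket is at most the left side of (6) for $f=\max_b\langle\lambda_b,\cdot\rangle$. Summing over clusters, we obtain a mapping $R$ that never leaves a cluster and satisfies

$$\eta:=\sum_b\|e_b\|_1\le\varepsilon,\qquad\sum_be_b=0 .$$

*Step 4: exact correction.* Each $s_i$ is constant on cells, so we may define

$$R'(b|c)=\frac{R(b|c)+\|e_b\|_1+\sum_ie_{b,i}\,s_i(c)}{1+\eta}.$$

We have $R'\ge R/(1+\eta)$, and each row of $R'$ sums to one. Let $B'$ be drawn from $C$ by $R'$. Step 1 gives $\sum_c\sum_ie_{b,i}s_i(c)u_c=e_b$, so the last term cancels the reconstruction error:

$$p_{A,B'}(a,b)=\frac{p_{A,B}(a,b)+p_A(a)\,\|e_b\|_1}{1+\eta}. \tag{7}$$

Apply the mapping $p_{Y|B}$ to $B'$ to get $Y''$, and let $Y'$ be the center of the cluster of $Y''$. By (7), $(A,Y'')$ has the law obtained from $(A,Y)$ by replacing $Y$ with independent noise with probability $\eta/(1+\eta)$. Data processing gives $I(A;Y')\le I(A;Y)$.

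Finally, $E\,d(B,B')\le2r+\eta$ because $R'\ge R/(1+\eta)$. By (7), $E\,d(B',Y'')\le E\,d(B,Y)+\eta$. Since $d(Y'',Y')\le r$, the triangle inequality completes the proof. ∎

## V. Privacy for Large Private Alphabets

Theorem 1 fixes $m$ and lets $\delta$ shrink. We now let both vary.

**Theorem 3.** *For each $D\geq1$ there are $c_1,c_2,\delta_0>0$ such that, for all $m\ge2$ and $0<\delta\le\delta_0$,*

$$c_1\le\frac{\log K(m,\delta)}{\min\{m,1/\delta\}\log(1/\delta)+\log m}\le c_2 .$$

For the lower bound, we encode a chain of linear programs in a single privacy-distortion curve.

**Lemma 2.** *Fix $p_B$, a number $\zeta>0$, and linear spaces $V_1\subseteq\dots\subseteq V_J$ of signed measures on $\mathcal B$ with total mass zero, where $\dim V_J\le m-1$. There are a prior with marginal $p_B$ and $|\mathcal A|\le m$, and levels $L_1,\dots,L_J$, such that for every mapping $W$:*

1. *if $\nu W=0$ for all $\nu\in V_j$, then $W$ has leakage at most $L_j$;*
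2. *if $W$ has leakage at most $L_j$, then $\|\nu W\|_1\le\zeta\|\nu\|_1$ for all $\nu\in V_j$.*

**Proof.** Choose a basis $\nu_1,\dots,\nu_k$ of $V_J$ whose first $k_j$ members span $V_j$. For a small $\eta>0$, set

$$p_{A,B}(a,b)=\frac{p_B(b)}{k+1}+\eta^a\nu_a(b),\qquad1\le a\le k, \tag{8}$$

and give the rest of $p_B(b)$ to $a=0$. Then $A$ is uniform.

If $W$ annihilates $V_j$, every posterior given its output is within $O(\eta^{k_j+1})$ of uniform. Relative entropy is at most the $\chi^2$-divergence, so the leakage is at most $L_j:=\kappa\eta^{2k_j+2}$, with $\kappa$ independent of $\eta$ and $W$.

Conversely, if the leakage is at most $L_j$, Pinsker's inequality gives $\eta^a\|\nu_aW\|_1\le\sqrt{2L_j}$. Thus $\|\nu_aW\|_1\le\sqrt{2\kappa}\,\eta$ for $a\le k_j$, and it suffices to take $\eta$ small. ∎

### A. Lower Bound

The construction has $J$ leakage levels. At each level, a near-optimal release must disclose a new secret key of a mover. A third population, the *tokens*, makes it possible to go from one level to the next at an average cost of order $1/J$.

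**Proof of the lower bound in Theorem 3.** We show that $\log K(m,\delta)$ dominates each of the two terms in the denominator. For $m\le36$, the first term follows from $K(m,\delta)\ge K(2,\delta)$ and Theorem 1, so assume $m\ge37$ in Steps 1 to 4.

*Step 1: the letters.* Let $J=4^k$ be the largest power of four not exceeding $\min\{(m-1)/9,\ 10^{-3}/\delta\}$. Put $\ell=2^k$ and $M=\lfloor\delta^{-1/10}\rfloor$.

A *site* is a pair $(z,w)\in\{\pm1\}^k\times\mathbb Z_M$, and $z$ is its *zone*. We identify the sites with $\ell M$ equally spaced points spanning $[\frac34,1]$. There are three kinds of letters.

- There is one resident at each site. Residents have total probability $2/3$.
- For each class $1\le i<J$, there is one token labeled by each site. Class $i$ has probability $P_i=1/(12\ell)$ if $\ell$ divides $i$, and $P_i=1/(12J)$ otherwise.
- A mover is a pair $(\phi,\tau)$. Here $\phi\in\{\pm1\}^k$, and $\tau$ lists $J$ keys $\tau_{h,z}\in\mathbb Z_M$, one for each $1\le h\le\ell$ and each zone $z$. Movers have the remaining probability $P_0\ge1/6$.

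The letters are uniformly distributed within the residents, within the movers and within each token class. Call these distributions $\rho$, $\mu_0$ and $\mu_i$, respectively. Movers and tokens sit at distinct points of $[0,\zeta]$, one of which is $0$. Below, $o(1)$ refers to $\zeta\to0$ with the other parameters fixed, and is uniform over mappings.

*Step 2: the constraints.* Let $g_1,g_2,\dots$ be a cyclic Gray code on $\{\pm1\}^k$. Consecutive terms differ in one coordinate, and any $\ell$ consecutive terms are distinct. At level $j\le J$, the destination of a mover is the site

$$Y_j^*=(z,\ \tau_{\lceil j/\ell\rceil,z}),\qquad z=\phi g_j,$$

where the product is coordinatewise. Each $Y_j^*$ is uniform on the sites. Given $\phi$, the sites $Y_1^*,\dots,Y_J^*$ read each key exactly once.

Let $\mathrm e(w)=(\cos\frac{2\pi w}M,\sin\frac{2\pi w}M)$. Give a mover the feature vector $u=(u',u'')$, with $u'=\phi$ and $u''=(\mathrm e(\tau_{h,z}))_{h,z}$. For a site $s$, define

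$$\chi_j(s)=(\chi_j'(s),\chi_j''(s))=E_{\mu_0}[u\mid Y_j^*=s].$$

Explicitly, $\chi_j'(z,w)=zg_j$, while $\chi''_j(z,w)$ has $\mathrm e(w)$ in slot $(\lceil j/\ell\rceil,z)$ and zeros elsewhere. We evaluate $\chi_j$ on residents and tokens through their sites. Both $u$ and the $\chi_j$ have mean zero.

Let $V_j$ be spanned by the measures $\mu_i-\rho$ for $0\le i<j$, and by the coordinates of

$$\nu_i=u\mu_0-\chi_i\rho-\sum_{l=i}^{J-1}(\chi_{l+1}-\chi_l)\mu_l,\qquad1\le i\le j .$$

The vector measure $\nu_1$ has $k+2J$ coordinates. The difference $\nu_{i+1}-\nu_i=(\chi_{i+1}-\chi_i)(\mu_i-\rho)$ has one nonzero coordinate, or at most $1+4\ell$ if $\ell$ divides $i$. Hence

$$\dim V_J\le J+(k+2J)+5J\le9J\le m-1 .$$

We take the prior and the levels $L_j$ given by Lemma 2.

Consider the following mapping for level $j$. Residents stay in place, movers go to $Y_j^*$, tokens of the classes $i<j$ go to their sites, and all other tokens go to $0$. This mapping annihilates $V_j$. Indeed, the terms of $\nu_i$ telescope at each site, and the terms sent to $0$ have mean zero. Writing $\bar x$ for the mean position of a site, we obtain

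$$\Delta(L_j)\le\bar x\sum_{0\le i<j}P_i+o(1). \tag{9}$$

*Step 3: near-optimal releases reveal $Y_j^*$.* Suppose that $\psi$ has gap at most $\delta$. Fix $j$, and let $Y\in[0,1]$ be generated from $C$ with leakage at most $L_j$ and distortion at most $\Delta(L_j)+\delta$. Put $r=E_\rho|B-Y|$ and $t_i=E_{\mu_i}Y$.

For $i<j$, Lemma 2 applied to $\mu_i-\rho$ gives $t_i\ge\bar x-r-o(1)$. The distortion is $\frac23r+\sum_iP_it_i+o(1)$, and $\sum_iP_i=\frac13$. Comparing with (9), for small $\zeta$,

$$\frac r3+\sum_{i\ge j}P_it_i\le2\delta .$$

Let $[Y]$ be the site nearest to $Y$ if $Y\ge\frac12$. Otherwise let $[Y]=\bot$, and set $\chi_j(\bot)=0$. Markov's inequality gives $\Pr_\rho([Y]\ne B)\le8\ell Mr$ and $\Pr_{\mu_i}([Y]\ne\bot)\le2t_i$. Consequently,

$$\begin{gathered}\Pr\nolimits_\rho([Y]\ne B)\le48\ell M\delta,\qquad \sum_{i\ge j}\Pr\nolimits_{\mu_i}([Y]\ne\bot)\le48J\delta,\\ \sum_{i\ge j,\ \ell\mid i}\Pr\nolimits_{\mu_i}([Y]\ne\bot)\le48\ell\delta .\end{gathered}\tag{10}$$

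Next, apply Lemma 2 to $\nu_j$ and integrate against $\chi_j'([Y])$. This gives

$$E_{\mu_0}\langle u',\chi'_j([Y])\rangle=E_\rho\langle\chi'_j(B),\chi'_j([Y])\rangle+\sum_{i\ge j}E_{\mu_i}\langle(\chi'_{i+1}-\chi'_i)(B),\chi'_j([Y])\rangle+o(1).$$

The same identity holds for the doubly primed coordinates. In both identities, the inner products for tokens are at most $2$ in absolute value and vanish when $[Y]=\bot$. In the second identity, they also vanish unless $\ell$ divides $i$. Using (10), we get

$$E_{\mu_0}\big[k-\langle u',\chi_j'([Y])\rangle\big]\le96\delta\,(k\ell M+J)+o(1),$$

$$E_{\mu_0}\big[1-\langle u'',\chi_j''([Y])\rangle\big]\le96\delta\,(\ell M+\ell)+o(1).$$

Both integrands are nonnegative. The first is at least $1$ unless $[Y]$ is a site in zone $\phi g_j$. The second is at least $M^{-2}$ unless $[Y]=(z,\tau_{\lceil j/\ell\rceil,z})$ for some $z$. Therefore

$$\Pr\nolimits_{\mu_0}([Y]\ne Y_j^*)\le96\delta\,(J+k\ell M+2\ell M^3)+o(1)\le0.096+O(\delta^{1/5})+o(1),$$

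where we used $\ell\le\delta^{-1/2}$. This is at most $1/4$ when $\delta_0$, and then $\zeta$, are small enough.

*Step 4: counting.* Condition on $B$ being a mover. Given $\phi$, the $Y_j^*$ are independent and each is uniform on $M$ values. If $\psi$ has $K$ cells, Fano's inequality gives

$$\log K\ge\sum_{j=1}^JI(C;Y_j^*\mid\phi)\ge J\Big(\frac34\log M-\log2\Big).$$

The right side is of order $\min\{m,1/\delta\}\log(1/\delta)$.

*Step 5: the term $\log m$.* For any $m\geq2$, take $m+1$ letters within $0.01$ of $\{0,1\}$, including $0$ and $1$, with probability $1/2$ near each end. The signed measures that annihilate all affine functions of $b$ form a space of dimension $m-1$. Build the prior (8) from a basis of this space. A mapping is then perfectly private exactly when every $W(y|\cdot)$ is affine.

The choice $W(1|b)=b$, $W(0|b)=1-b$ shows that $\Delta(0)\le0.02$. If $\psi$ merges two letters, every affine function that is constant on cells is constant. The release is then independent of $B$, so $\Delta_\psi(0)\ge0.49$. Hence $K(m,\delta)\ge m+1$. ∎

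### B. Upper Bound

**Proof of the upper bound in Theorem 3.** For $m\le1/\delta$, Theorem 2 gives $\log K(m,\delta)=O(m\log(1/\delta))$.

For larger $m$, let $J=\lceil2/\delta\rceil$. For $0\le j\le J$, take a mapping of least leakage among those with distortion at most $j\delta/2$. Round its output to one of $N\le J^D$ letters that cover $\mathcal B$ with radius $\delta/2$, and call the result $W_j$. For each $L$, some $W_j$ has leakage at most $L$ and distortion at most $\Delta(L)+\delta$.

The mappings that induce the same law of $(A,Y)$ as $W_j$ form a polytope, defined by nonnegativity and at most $|\mathcal B|+mN$ equations. Replace $W_j$ by a vertex of least distortion. This vertex has at most $|\mathcal B|+mN$ nonzero entries, so it randomizes at most $mN$ letters.

Give a separate cell to each letter that some $W_j$ randomizes, and group the other letters by their outputs under $W_0,\dots,W_J$. Every $W_j$ factors through this quantizer. Thus

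$$K(m,\delta)\le N^{J+1}+(J+1)mN,$$

and the logarithm of the right side is $O(\delta^{-1}\log(1/\delta)+\log m)$. ∎

The same argument shows that a single leakage level can be served by $(m+1)N$ cells, once the unquantized program has been solved for that level. The larger counts in Theorems 1 and 3 are the cost of fixing the quantizer before the operating point, as is done in [1].

## VI. Related Work

### A. Privacy

The model is due to Calmon and Fawaz [2]. The closest work is [1], which introduced the quantization step and proved the additive bound $r$ relative to the quantized program. We know of no earlier matching bounds relative to the unquantized optimum. A different approach to scalability searches for sparse mappings [3]. The other theme of [1], mismatch of the prior, was developed by Diaz et al. [4].

Wang, Basciftci and Ishwar [5] showed that a mapping which sees only the useful data can be strictly worse than one which also sees the private data. Proposition 1 rests on that phenomenon, and shows that nearest-center clustering can force it.

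### B. Quantization

For fixed $m$, the worst-case information loss $I(A;B)-I(A;C)$ of the best $K$-cell quantizer is of order $K^{-2/(m-1)}$. The lower bound is due to Tal [6] and the upper bound to Kartowsky and Tal [7]. Bhatt et al. [8] study the multiplicative loss.

The exponent $(m-1)/2$ in Theorem 1 has the same geometric origin, but the gap is a different quantity. A small information loss does not imply a small gap: mixing the prior with $p_Ap_B$ makes $I(A;B)$ arbitrarily small and leaves the perfectly private mappings unchanged. This is why Theorem 2 needs adapted coordinates and an exact correction. Conversely, a privacy mapping may have no use for the information that was lost. Our lower bounds must therefore show that one fixed metric makes this information necessary. By Theorem 3, the exponential dependence on $m$ in fact ends near $m=1/\delta$.

For a single function, the exponent in Lemma 1 goes back to Dudley [10] and to Bronshtein and Ivanov [11]. Our proof combines their net with the optimality argument of Kiefer and Wolfowitz [12], and with a functional form of the Macbeath regions used in polytope approximation [13].

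## VII. Conclusion

The radius of a clustering does not control its distance from the optimal privacy-distortion tradeoff. For a known prior on a cube of fixed dimension, we determined the worst-case number of cells that one quantizer needs to preserve the whole tradeoff. The answer is tight up to a constant factor for fixed $m$, and up to a constant factor in the exponent uniformly in $m$. We have not studied the time needed to find these quantizers. The lower bound for large $m$ uses very small leakage levels, and we leave open the order of $\log K$ in that regime when additive leakage is tolerated.

## Appendix: Proof of Lemma 1

Normalize $\sum_i\mu_i=1$, put $\alpha=\varepsilon/(2n)$, and let $\mathbb B$ be the unit ball. For convex $f$, define

$$S_f(i,z)=f(x_i+z)+f(x_i-z)-2f(x_i).$$

This is linear in $f$. In $z$ it is convex, even and nonnegative, and it vanishes at $0$.

*Step 1: an extremal function.* The convex $1$-Lipschitz functions vanishing at $0$ form a convex set, which is compact for locally uniform convergence. Let $F$ minimize

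$$f\mapsto\sum_i\mu_i\log\int_{\mathbb B}e^{-S_f(i,z)/\alpha}\,dz$$

over this set. Put $V_i=S_F(i,\cdot)/\alpha$, and let $Z_i$ have density proportional to $e^{-V_i}$ on $\mathbb B$.

For $0<s<1$ we have $V_i(sz)\le sV_i(z)$, so $\int_{\mathbb B}e^{-V_i}\ge s^n\int_{\mathbb B}e^{-sV_i}$. Jensen's inequality then gives $(1-s)EV_i(Z_i)\le-n\log s$. Letting $s\to1$ yields $EV_i(Z_i)\le n$. The derivative of the objective at $F$ toward any $f$ in the set is nonnegative, so

$$\sum_i\mu_i\,ES_f(i,Z_i)\le\sum_i\mu_i\,ES_F(i,Z_i)\le n\alpha. \tag{11}$$

*Step 2: a pointwise bound.* We claim that if $|z|\le1$ and $V_i(z)\le1$, then

$$S_f\big(i,z/(6n)\big)\le2\,ES_f(i,Z_i). \tag{12}$$

Assume the left side is positive, and let $\xi$ be a subgradient of $S_f(i,\cdot)$ at $z/(6n)$. Then $\langle\xi,z\rangle>0$. Put $T=\langle\xi,Z_i\rangle/\langle\xi,z\rangle$. By convexity and evenness, $S_f(i,Z_i)\ge S_f(i,z/(6n))$ whenever $|T|\ge1/(6n)$.

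Marginals of log-concave densities are log-concave (Prékopa's theorem), so the even density $\varphi$ of $T$ is largest at $0$. For $0\le s<1$, the map $v\mapsto(1-s)v+sz$ sends the slice $\{T=0\}$ of $\mathbb B$ into the slice $\{T=s\}$, and raises $V_i$ by at most $1$. Hence $\varphi(s)\ge e^{-1}(1-s)^{n-1}\varphi(0)$. Integrating gives $\varphi(0)\le en/2$. Thus $\Pr(|T|<1/(6n))\le e/6<1/2$, which proves (12).

*Step 3: the cells.* Consider the nonempty compact convex set

$$P_i=\{v:\ F(y)\ge F(x_i)+\langle v,y-x_i\rangle-\alpha\ \text{ for all }y\}\subseteq\mathbb B .$$

By [14, Section 23], its support function is

$$h_i(z)=\inf_{t>0}\frac{F(x_i+tz)-F(x_i)+\alpha}{t}.$$

The width $w_i(z)=h_i(z)+h_i(-z)$ is a seminorm. If $w_i(z)<\alpha$, there are $t,t'>0$ with

$$\frac{F(x_i+tz)-F(x_i)}t+\frac{F(x_i-t'z)-F(x_i)}{t'}+\frac\alpha t+\frac\alpha{t'}<\alpha .$$

The first two terms have a nonnegative sum, so $t,t'>1$. Difference quotients of a convex function are monotone, and therefore

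$$w_i(z)<\alpha\ \Longrightarrow\ V_i(z)\le1. \tag{13}$$

Let $g_i$ be the centroid of $P_i$ in its affine hull. The Minkowski–Radon centroid inequality states that $w_i(z)\le(n+1)(h_i(z)-\langle g_i,z\rangle)$.

Divide the indices into at most $(5/\sqrt\alpha)^n$ groups, on each of which the points $x_i+g_i\in2\mathbb B$ have diameter at most $2\sqrt\alpha$. Take $i,j$ in one group and put $z=x_j-x_i$. Adding the defining inequalities of $P_i$ and $P_j$ gives $h_i(z)\le\langle g_j,z\rangle+2\alpha$. Also $\langle g_j-g_i,z\rangle\le\frac14|g_j-g_i+z|^2\le\alpha$. Hence $w_i(x_j-x_i)\le3(n+1)\alpha$.

It follows that the points of a group $G$ have diameter at most $12n$ in the norm

$$\|z\|_G=\max\Big\{|z|,\ \max_{i\in G}w_i(z)/\alpha\Big\}.$$

By the usual volume bound, $G$ splits into at most $(1+600n^2)^n$ cells of radius $1/(25n)$ in this norm. The total number of cells is $(2n)^{O(n)}\varepsilon^{-n/2}$.

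*Step 4: the error.* Put $z_i=\bar x_i-x_i$. Then $\|12nz_i\|_G<1$, so (12) and (13) give $S_f(i,2z_i)\le2ES_f(i,Z_i)$.

The points $x_i+2z_i$ of a cell have weighted mean $\bar x_i$. By Jensen's inequality, $\sum_i\mu_if(x_i+2z_i)\ge\sum_i\mu_if(\bar x_i)$. Convexity also gives $3f(x_i)\le2f(\bar x_i)+f(x_i-2z_i)$. Using these two facts and then (11),

$$\sum_i\mu_i[f(x_i)-f(\bar x_i)]\le\sum_i\mu_i[f(x_i)-2f(\bar x_i)+f(x_i+2z_i)]\le\sum_i\mu_iS_f(i,2z_i)\le2n\alpha=\varepsilon .$$

∎
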